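\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{\textbf{The Bercovici--Pata bijection in the complex plane and the eigenvalues of covariation ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Bercovici--Pata bijection to a homeomorphism $\Lambda$ from the infinitely divisible laws on $\C$ onto a closed set of probability measures on $\C$, given by a variational formula. For an infinitesimal array of $*$-free normal operators with finite logarithmic moments, we prove that the Brown measures of the row sums converge weakly if and only if the classical convolutions of the spectral laws do, and that the two limits correspond under $\Lambda$. For every infinitely divisible law $\mu$ on $\C$, with no moment assumption, $\Lambda(\mu)$ is also the almost sure limit of the eigenvalue distributions of a matrix L\'evy ensemble with normal jumps of rank one. Thus the limiting eigenvalue law of such an ensemble determines its whole L\'evy triplet.
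\end{abstract}

\section{Introduction}

Classical and free sums of small real random variables obey the same limit theorems. Bercovici and Pata \cite{BP} found a bijection $\Lambda$ between the classical and the free infinitely divisible laws on $\mathbb{R}$ such that classical sums of identically distributed variables converge to $\mu$ exactly when the corresponding free sums converge to $\Lambda(\mu)$. General infinitesimal arrays were treated in \cite{BP2} and by Chistyakov and G\"otze \cite{CG}.

The bijection has a matrix realization, due to Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}; see \cite{PPR} for a dynamical version. Dom\'{\i}nguez-Molina, P\'erez-Abreu and Rocha-Arteaga \cite{DPR} obtained the Hermitian L\'evy processes behind this realization as limits of covariations of $\C^d$-valued L\'evy processes,
\begin{equation}\label{cov}
[X,X'^{*}](t)=\gamma_0t\,\mathrm{I}_d+\sum_{i\le N(t)}\zeta_iu_iu_i^{*}.
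\end{equation}
Here $N$ is a Poisson process, the $u_i$ are uniform unit vectors, and $\gamma_0$ and the $\zeta_i$ are real.

A covariation has no reason to be Hermitian, and (\ref{cov}) makes equally good sense for complex $\gamma_0$ and $\zeta_i$. It then attaches a matrix ensemble, in general not normal, to an infinitely divisible law in the plane. This suggests asking whether the whole Bercovici--Pata correspondence holds for complex eigenvalues, and for their operator counterpart, the Brown measure. There are two obstacles. The Brown measure is not a continuous function of the $*$-distribution. More seriously, it does not determine the $*$-distribution, nor even the singular values, so it is not clear that anything about the summands can be recovered from it.

The closest results we know concern $R$-diagonal operators, whose Brown measures are rotation invariant and can be encoded by laws on the line. K\"osters and Tikhomirov \cite{KT} used this to define a convolution of such Brown measures and found its stable laws. Campbell, O'Rourke and Renfrew \cite{COR} studied its fractional powers and limit theorems, and infinitely divisible $R$-diagonal operators are studied in \cite{KPZ}. Convergence of eigenvalues to the Brown measure was recently proved for fixed polynomials in Gaussian matrices \cite{Han}, \cite{CKMYZ}. The planar limit theorems of bi-free probability \cite{HHW} deal with a different object, the joint law of two commuting operators.

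We show that the correspondence does hold, with no symmetry assumption. Let $\mu$ be infinitely divisible on $\C$, and let $\cL_\mu$ be the generator of its L\'evy process, evaluated at the origin and acting on functions of $\zeta$. We define $\Lambda(\mu)=\frac1{2\pi}\Delta U_\mu$, where
\begin{equation}\label{intro}
U_\mu(z)=\inf_{r>0}\,\sup_{|w|<r}\Big\{\re(z\bar w)-\log r+\frac12\cL_\mu\log\frac{1-2\re(\zeta\bar w)+r^2|\zeta|^2}{1+|\zeta|^2}\Big\}.
\end{equation}
In Section 3 we prove that $\Lambda(\mu)$ is a probability measure and study its regularity. Section 4 contains the main results. The map $\Lambda$ is injective (Theorem \ref{inj}). For an infinitesimal array of $*$-free normal operators with finite logarithmic moments, the Brown measures of the row sums converge if and only if the classical convolutions of the spectral laws converge, and the limits are $\Lambda(\mu)$ and $\mu$ (Theorem \ref{main}). For self-adjoint summands this is the equivalence of \cite{BP} and \cite{CG}. In Section 5 we show that $\Lambda(\mu)$ is the limiting eigenvalue law of the covariation ensemble of $\mu$ (Theorem \ref{matrix}).

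The second obstacle is overcome by a maximum principle. Regard $\frac12\tau\log(|z-a|^2+\eta^2)$ as a function on the half-space of points $(z,\eta)$. When $a$ is normal, this function is harmonic for the hyperbolic metric. For a limit of free sums of normal operators, it is the Legendre transform of the function that is harmonic. This gives a nonlinear elliptic equation, through which the eigenvalues, which sit on the boundary $\eta=0$, determine the function everywhere.

Section 2 collects the notation and the known results that we use.

\section{Preliminaries on generators, resolvents and Brown measures}

We identify $\C$ with $\mathbb{R}^2$ and write $\zeta\cdot w=\re(\zeta\bar w)$ and $\phi(\zeta)=|\zeta|^2/(1+|\zeta|^2)$. A \emph{cutoff} is a function $\chi\in C_c^\infty(\C)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Weak convergence always means convergence to a probability measure.

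\paragraph{Generators}

Let $\cD$ be the space of sums of a constant and a function in $C_0^2(\C)$, with the $C^2$ norm. A \emph{generator} is a bounded linear functional $\cL$ on $\cD$ that annihilates constants and satisfies
\begin{equation}\label{pos}
f\ge0,\quad f(0)=0\quad\Longrightarrow\quad\cL f\ge0 .
\end{equation}
Equivalently, it has the L\'evy--Khintchine form
\begin{align*}
\cL f={}&\gamma\cdot\nabla f(0)+\tfrac12\tr(A\nabla^2f(0))+\kappa\,(f(\infty)-f(0))\\
&+\int\Big(f(\zeta)-f(0)-\frac{\zeta\cdot\nabla f(0)}{1+|\zeta|^2}\Big)\nu(\mathrm{d}\zeta),
\end{align*}
where $(A,\nu,\gamma)$ is a L\'evy triplet and $\kappa\ge0$. Convergence of generators is pointwise on $\cD$, so bounded sequences have convergent subsequences. The generators with $\kappa=0$ are the generators $\cL_\mu$ of the infinitely divisible laws $\mu\in\mathrm{ID}(\C)$, and $\mu_n\to\mu$ if and only if $\cL_{\mu_n}\to\cL_\mu$; see \cite[Section 8]{Sato}. We allow $\kappa>0$ in order to control loss of mass.

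We call $\cL$ \emph{finite} if $A=0$ and $\lambda:=\nu(\C)<\infty$. Its drift is then $\gamma_0=\gamma-\int\zeta(1+|\zeta|^2)^{-1}\dd\nu$. Put $E=\{\gamma_0\}$ if $\cL$ is finite and $E=\emptyset$ otherwise. We call $\cL$ \emph{degenerate} if $\cL\phi=0$, that is, if it is the generator of a point mass.

\paragraph{Triangular arrays}

An array consists of laws $\rho_{ni}$ on $\C$, $1\le i\le k_n$, and constants $\gamma_n\in\C$. Put $t_{ni}=\int\phi\dd\rho_{ni}$. The array is \emph{infinitesimal} if $\max_it_{ni}\to0$.

A law $\rho$ is \emph{centred} if $|\int\nabla\phi\dd\rho|<\int\phi\dd\rho$ or $\rho=\delta_0$. Every law is centred by subtracting a minimizer of $c\mapsto\int\phi(\zeta-c)\dd\rho$, and this does not increase $\int\phi\dd\rho$. A centred law stays centred under the truncation $\zeta\mapsto\zeta1_{\{|\zeta|\le R\}}$ if $R$ is large. For centred $\rho$, Taylor's formula gives
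\begin{equation}\label{cen}
\Big|\int(f-f(0))\dd\rho\Big|\le C\|f\|\int\phi\dd\rho,\qquad f\in\cD .
\end{equation}
The generators of an array are
\[
\cL_nf=\gamma_n\cdot\nabla f(0)+\sum_i\int(f-f(0))\dd\rho_{ni}.
\]
For a centred infinitesimal array, the classical limit theorem \cite[Theorem VII.2.35]{JS} reads
\begin{equation}\label{classical}
\delta_{\gamma_n}*\rho_{n1}*\dots*\rho_{nk_n}\to\mu
\quad\Longleftrightarrow\quad\mu\in\mathrm{ID}(\C)\text{ and }\cL_n\to\cL_\mu .
\end{equation}
The squares of the truncated means, which appear in the usual statement, are negligible by (\ref{cen}).

\paragraph{Quaternionic resolvents}

We use the quaternionic form of Girko's Hermitization; see \cite{JN} and \cite{BSS}. Identify $\zeta\in\C$ with $\mathrm{diag}(\zeta,\bar\zeta)$ and let $\jj=\left(\begin{smallmatrix}0&\ii\\ \ii&0\end{smallmatrix}\right)$. The quaternions $p=z+\eta\jj$, with $z\in\C$ and $\eta\in\mathbb{R}$, form a Euclidean space $\V\cong\mathbb{R}^3$. We have $\bar p=\bar z-\eta\jj$ and $p^{-1}=\bar p/|p|^2$. We call $\eta$ the \emph{height} of $p$ and put $\V_+=\{\eta>0\}$. Generators act componentwise on quaternion valued functions. By (\ref{pos}), if $f(0)=g(0)=0$, then
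\begin{equation}\label{CS}
|\cL(fg)|^2\le\cL|f|^2\;\cL|g|^2 .
\end{equation}

Let $a$ be affiliated with a von Neumann algebra with a faithful normal tracial state $\tau$, and assume that $\tau(\log^+|a|)<\infty$. Such operators form an algebra \cite{HS}. For matrices we take $\tau=d^{-1}\tr$. Put
\[
U_a(p)=\tfrac12\tau\log(|z-a|^2+\eta^2),\qquad
G_a(p)=(\mathrm{id}\otimes\tau)\big[(p-\mathrm{diag}(a,a^*))^{-1}\big].
\]
The functions $z\mapsto U_a(z+\eta\jj)$ are subharmonic and decrease to $U_a(z)$ as $\eta\downarrow0$. The \emph{Brown measure} $\beta_a=\frac1{2\pi}\Delta(U_a|_\C)$ is a probability measure \cite{HS}. It is the spectral law if $a$ is normal, and the empirical eigenvalue law if $a$ is a matrix.

On $\V_+$ we have $\overline{G_a}=\nabla U_a$. The resolvent has norm at most $1/\eta$, so the derivatives of $G_a$ of order $m$ are bounded by $m!\,\eta^{-m-1}$. Hence every sequence of such functions, or of their averages or limits, has a subsequence converging in $C^\infty_{\mathrm{loc}}(\V_+)$. The Cauchy--Schwarz inequality gives $\eta|G_a|^2\le\partial_\eta U_a$. This says that $G_a(p)^{-1}$ has height at least $\eta$, and it is preserved by averaging. By the resolvent identity,
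\begin{equation}\label{rank}
|G_a(p)-G_b(p)|\le\min\{2\,\mathrm{rk}(a-b)/\eta,\ \tau|a-b|/\eta^2\},
\end{equation}
where $\mathrm{rk}$ is the value of $\tau$ on the range projection.

We also use the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Ho}. A sequence $V_n$ of subharmonic functions on $\C$ that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\mathrm{loc}}$ to a subharmonic function $V$. Along this subsequence $\limsup V_n\le V$ everywhere.

\paragraph{Subordination}

Let $a_1,\dots,a_k$ be bounded and $*$-free, let $S=\gamma+\sum a_i$, and put $\Omega=G_S(p)^{-1}$. There are smooth functions $\omega_i=\omega_i(p)\in\V_+$, of height at least $\eta$, such that
\begin{equation}\label{sub}
G_{a_i}(\omega_i)=\Omega^{-1},\qquad\gamma+\sum_i(\omega_i-\Omega)=p-\Omega .
\end{equation}
For $k=2$ and $\gamma=0$ this is the subordination theorem of \cite{BMS} for the operators $\left(\begin{smallmatrix}0&a_i\\a_i^*&0\end{smallmatrix}\right)$, after an exchange of columns. There $\omega_1$ is the limit of the iterates of $\omega\mapsto p+h_2(p+h_1(\omega))$, where $h_i(\omega)=G_{a_i}(\omega)^{-1}-\omega$. This map preserves $\V_+$, so $\omega_1\in\V_+$. The general case follows by induction and translation.

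\section{The planar map}

Fix a generator $\cL$ with $\kappa<1$. For $q=w+v\jj\in\V_+$ put
\[
f_q(\zeta)=\frac12\log\frac{1-2\zeta\cdot w+|q|^2|\zeta|^2}{1+|\zeta|^2},\qquad K(q)=\log|q|-\cL f_q .
\]
For $p\in\overline{\V}_+$ define
\begin{equation}\label{var}
U(p)=\inf_{r>0}\ \sup_{q\in\V_+,\,|q|=r}\{p\cdot q-K(q)\}.
\end{equation}
On $\C$ this is (\ref{intro}). Replacing $z$ by $z+\eta\jj$ increases the supremum by at most $\eta r$, so $U(z+\eta\jj)\downarrow U(z)$ as $\eta\downarrow0$.

Let $Y_\omega(\zeta)=\zeta(\omega-\zeta)^{-1}$. The maps $q\mapsto f_q$ and $\omega\mapsto Y_\omega$ are smooth on $\V_+$ for the norm of $\cD$. The limiting resolvents will satisfy the equation
\begin{equation}\label{eq}
pG=1+\cL Y_\Omega,\qquad\Omega=G^{-1}\in\V_+ .
\end{equation}

\begin{lemma}\label{K}
a) With $q=\bar G$, equation (\ref{eq}) is equivalent to $\nabla K(q)=p$. If $p\in\V_+$, it implies $\cL|Y_\Omega|^2<1$.

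b) On $\V_+$ we have $\Delta K=v^{-1}\partial_vK$. In particular $K$ is real analytic.

c) If $\nabla K(q)=p\in\overline{\V}_+$, then $U(p)=p\cdot q-K(q)$, and the infimum in (\ref{var}) is attained at $r=|q|$.

d) If $G$ is a smooth solution of (\ref{eq}) on $\V_+$, then $U$ is smooth there and $\bar G=\nabla U$.
\end{lemma}

\begin{proof}
(a) We have $\Omega=q/|q|^2$ and $1-2\zeta\cdot w+|q|^2|\zeta|^2=|q|^2|\Omega-\zeta|^2$. For $\zeta\ne0$,
\[
-\nabla_qf_q(\zeta)=\frac{|\Omega|^2\zeta-|\zeta|^2\Omega}{|\Omega-\zeta|^2}
=(\zeta^{-1}-\Omega^{-1})^{-1}=Y_\Omega(\zeta)\,\Omega .
\]
Thus $\nabla K(q)=(1+\cL Y_\Omega)\Omega$. The height of this quaternion is $1-\cL|Y_\Omega|^2$ times that of $\Omega$.

(b) The elliptic operator $\Delta-v^{-1}\partial_v$ annihilates $\log|q-e|$ for every $e\in\C$. For $\zeta\neq0$, the difference $f_q(\zeta)-\log|q-1/\bar\zeta|$ does not depend on $q$.

(c) Let $\Psi(q')=p\cdot q'-K(q')$, and let $M(r)$ be its supremum on the hemisphere $|q'|=r$. Parametrize this hemisphere by $|w|<r$. For a unit vector $e\in\C$, the second derivative in $w$ in the direction $e$ satisfies
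\begin{equation}\label{concave}
-\partial_e^2f_{q'}(\zeta)=\frac{2(\zeta\cdot e)^2}{(1-2\zeta\cdot w+r^2|\zeta|^2)^2}
\ge\frac{(\zeta\cdot e)^2}{2(1+r^2|\zeta|^2)^2}.
\end{equation}
The function $\eta(r^2-|w|^2)^{1/2}$ is concave, so (\ref{pos}) shows that $\Psi$ is concave in $w$. Therefore $M$ is finite, and the critical point $q$ satisfies $\Psi(q)=M(|q|)$.

For $q'=w+v\jj$ and $\alpha\in\C\setminus\{0\}$ put $q'_\alpha=\alpha w+|\alpha|v\jj$. The function
\[
\alpha\mapsto\log\big(|1-\bar\zeta\alpha w|^2+|\zeta\alpha v|^2\big)
\]
is subharmonic. Applying (\ref{pos}) to its Laplacian, we see that $\alpha\mapsto\Psi(q'_\alpha)$ is subharmonic. By the three circles theorem its maximum on $|\alpha|=r$ is convex in $\log r$. Taking the supremum over $|q'|=1$, we find that $M$ is convex in $\log r$. The function $r\mapsto\Psi(rq/|q|)$ touches $M$ from below at $r=|q|$, with derivative zero. Hence $M$ is minimal there.

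(d) Differentiate $U(p)=p\cdot q(p)-K(q(p))$.
\end{proof}

For the rest of the section we consider a centred infinitesimal array of compactly supported laws with $\cL_n\to\cL$. Such an array always exists. If $\cL=\cL_\mu$, take $n$ copies of $\mu^{*1/n}$, centre them, and truncate. If $\kappa>0$, add $n$ copies of $(1-\frac\kappa n)\delta_0+\frac\kappa{2n}(\delta_n+\delta_{-n})$. Let the $a_{ni}$ be $*$-free normal operators with laws $\rho_{ni}$, and put
\[
S_n=\gamma_n+\sum_ia_{ni},\qquad G_n=G_{S_n}.
\]
We often omit the index $n$. Note that $\sum_it_i=\cL_n\phi$ is bounded.

\begin{proposition}\label{inside}
The function $U$ is smooth on $\V_+$, the function $G=\overline{\nabla U}$ solves (\ref{eq}), and $G_n\to G$ in $C^\infty_{\mathrm{loc}}(\V_+)$.
\end{proposition}

\begin{proof}
By Lemma \ref{K}(d), it suffices to show that every subsequential limit $G$ solves (\ref{eq}). Fix $p\in\V_+$.

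Let $S_n'=\gamma_n+\sum_i\chi(a_i)a_i$, where the cutoff $\chi$ equals $1$ on a large disc. Since $\kappa<1$, we can choose the disc so that $\limsup\mathrm{rk}(S_n-S_n')<1$. By freeness,
\[
\tau|S_n'|^2\le|\cL_n(\chi\zeta)|^2+\cL_n|\chi\zeta|^2,
\]
which is bounded. So the law of $|z-S_n|$ keeps a positive mass in some fixed interval. Hence $\partial_\eta U_{S_n}(p)$ is bounded below by a positive constant, and $G(p)^{-1}\in\V_+$.

By infinitesimality, $G_{a_i}(\omega)-\omega^{-1}\to0$ uniformly in $i$ and in $\omega$ of height at least $\eta$. Thus $\omega_i\to G(p)^{-1}$ uniformly in $i$. As $a_i$ is normal, $G_{a_i}(\omega)=\int(\omega-\zeta)^{-1}\dd\rho_i$, and (\ref{sub}) gives
\begin{equation}\label{ci}
(\omega_i-G_n^{-1})\,G_n=\int Y_{\omega_i}\dd\rho_i .
\end{equation}
Summing over $i$, we get $pG_n=1+\gamma_nG_n+\sum_i\int Y_{\omega_i}\dd\rho_i$. By (\ref{cen}) the right side equals $1+\cL_nY_{G_n^{-1}}+o(1)$, and (\ref{eq}) follows.
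\end{proof}

To approach the boundary we need estimates that are uniform in $\eta$. With the notation of (\ref{sub}) for $S_n$, put
\[
c_i=\omega_i-\Omega,\qquad Z_i(\zeta)=\Omega(\omega_i-\zeta)^{-1}-1=(\zeta-c_i)(\omega_i-\zeta)^{-1},
\]
and let $s_i=\int|Z_i|^2\dd\rho_i$. Let $y$ and $y_i$ be the heights of $\Omega$ and $\omega_i$. We have $\int Z_i\dd\rho_i=0$. Taking heights in the two equations (\ref{sub}) gives
\begin{equation}\label{s}
1+s_i=\int\frac{|\Omega|^2\dd\rho_i}{|\omega_i-\zeta|^2}=\frac y{y_i},\qquad
\sum_i\frac{s_i}{1+s_i}=1-\frac\eta y<1 .
\end{equation}
Let $m$ be an index with the largest $s_i$, and let $\sum'$ denote the sum over $i\ne m$. By (\ref{s}),
\begin{equation}\label{rest}
s_i<1\quad(i\ne m),\qquad{\sum}'s_i\le\frac2{1+s_m}.
\end{equation}
Multiply the identity $Z_i(\omega_i-\zeta)=\zeta-c_i$ by a cutoff $\chi$ and integrate. This gives
\[
c_i\int\chi\dd\rho_i=\int\chi\zeta\dd\rho_i+\int Z_i\chi\zeta\dd\rho_i+\Big(\int(1-\chi)Z_i\dd\rho_i\Big)\omega_i .
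\]
Consequently
\begin{equation}\label{c1}
\Big|c_i-\int\chi\zeta\dd\rho_i\Big|\le\Big(s_i\int|\chi\zeta|^2\dd\rho_i\Big)^{1/2}
+C_\chi\big(\sqrt{s_it_i}\,(|\Omega|+|c_i|)+t_i|c_i|\big).
\end{equation}
Fix one cutoff and use (\ref{cen}). For any given $M$ and all large $n$, uniformly in $p$, we obtain
\begin{equation}\label{c2}
|c_i|\le C\big(t_i+\sqrt{s_it_i}\,(1+|\Omega|)\big)\qquad\text{whenever }s_i\le M .
\end{equation}

\begin{proposition}\label{bound}
Suppose that $\cL$ is not degenerate. If $p_n\in\V_+$ and $|G_n(p_n)|\to\infty$, then $\cL$ is finite and $p_n\to\gamma_0$. Hence, for every compact set $B\subset\overline{\V}_+\setminus E$,
\[
\limsup_{n\to\infty}\ \sup_{B\cap\V_+}|G_n|<\infty .
\]
\end{proposition}

\begin{proof}
At the points $p_n$ we have $\Omega\to0$. By (\ref{rest}) and (\ref{c2}), $\sum'|c_i|^2\to0$. Given $\varepsilon>0$, we therefore have $|\omega_i|\le\varepsilon$ for all $i\ne m$ and all large $n$. For these indices
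\[
\phi(\zeta/\varepsilon)\le\frac{2|\zeta-c_i|^2+2|c_i|^2}{|\zeta|^2+\varepsilon^2}\le4|Z_i(\zeta)|^2+\frac{2|c_i|^2}{\varepsilon^2}.
\]
Integrate and sum. By infinitesimality the omitted index does not affect the limit of the left side, so
\[
\cL\phi(\cdot/\varepsilon)\le\liminf_{n\to\infty}\frac8{1+s_m}.
\]
Letting $\varepsilon\to0$ shows that $\cL$ is finite. Taking $\varepsilon=1$ shows that $s_m$ is bounded, because $\cL\phi>0$.

Thus $\sum_is_i\le M$ for some $M$. Now (\ref{c2}) holds for every $i$, and $\sum_i|c_i|$ is bounded. Summing (\ref{c1}) and using (\ref{sub}), we get
\[
\limsup_{n\to\infty}|p_n-\cL(\chi\zeta)|\le\big(M\,\cL|\chi\zeta|^2\big)^{1/2}.
\]
As the support of $\chi$ shrinks to $0$, we have $\cL(\chi\zeta)\to\gamma_0$ and $\cL|\chi\zeta|^2\to0$. The last assertion follows by applying the first to subsequences.
\end{proof}

\begin{remark}\label{diag}
Write $G_\mu$ for the function $G$ of $\cL_\mu$. If $\mu_n\to\mu$ in $\mathrm{ID}(\C)$, then Propositions \ref{inside} and \ref{bound} hold with $G_{\mu_n}$ in place of $G_n$. Indeed, given points $p_n$, choose as the $n$th row of an array a late row of an array for $\mu_n$. We can arrange that $\max_it_i\le1/n$, that the convolution is within $1/n$ of $\mu_n$ in the Prokhorov metric, and that $|G_n(p_n)-G_{\mu_n}(p_n)|\le1/n$. Then $\cL_n\to\cL_\mu$ by (\ref{classical}).
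\end{remark}

If $\cL$ is degenerate, (\ref{var}) gives $U(p)=1+\log|p-\gamma_0|$. In all cases, then, $G$ is locally bounded near $\C\setminus E$, and $U$ is finite and continuous on $\overline{\V}_+\setminus E$. By Proposition \ref{inside} the functions $U(\cdot+\eta\jj)$ are subharmonic, and hence so is their decreasing limit. We define
\[
\Lambda(\cL)=\frac1{2\pi}\Delta(U|_\C),\qquad\Lambda(\mu)=\Lambda(\cL_\mu).
\]

\begin{theorem}\label{desc}
a) We have $pG(p)\to1-\kappa$ as $p\to\infty$ in $\V_+$, and $\Lambda(\cL)$ has total mass $1-\kappa$. In particular, $\Lambda(\mu)$ is a probability measure for every $\mu\in\mathrm{ID}(\C)$.

b) If $\cL_\mu$ is finite, then $\Lambda(\mu)(\{\gamma_0\})=(1-\lambda)^+$. The measure $\Lambda(\mu)$ has no atom outside $E$. For every $z\in\C$,
\[
(p-z)G_\mu(p)\to\Lambda(\mu)(\{z\})\qquad\text{as }p\to z\text{ in }\V_+ .
\]

c) If $\mu$ is not concentrated on a line, then $\Lambda(\mu)$ has a locally bounded density on $\C\setminus E$.
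\end{theorem}

\begin{proof}
(a) Let $\cL'$ be $\cL$ without its $\kappa$ term. Since $Y_\Omega(\infty)=-1$, equation (\ref{eq}) reads $p-(1-\kappa)\Omega=\cL'(Y_\Omega\Omega)$. Write
\[
Y_\Omega\Omega=\chi\zeta+Y_\Omega\chi\zeta+(1-\chi)Y_\Omega\Omega .
\]
By (\ref{CS}) and Lemma \ref{K}(a),
\[
|p-(1-\kappa)\Omega|\le C_\chi+|\Omega|\,\big(\cL'(1-\chi)^2\big)^{1/2}.
\]
The coefficient of $|\Omega|$ is arbitrarily small if $\chi=1$ on a large disc. This proves the limit. It follows that $\nabla U=(1-\kappa)p/|p|^2+o(1/|p|)$, and so $U(z)/\log|z|\to1-\kappa$. Jensen's formula gives the total mass.

(b) Outside $E$ we use the local boundedness of $G_\mu$. If $\cL_\mu$ is finite, then
\[
(p-\gamma_0)G_\mu=1+\int Y_\Omega\dd\nu,\qquad\int|Y_\Omega|^2\dd\nu<1 .
\]
Let $p\to\gamma_0$ along a sequence. If $\Omega\to0$, then $Y_\Omega\to-1$ pointwise off $0$, hence in $L^1(\nu)$. In this case $\lambda\le1$ and the limit is $1-\lambda$. If $\Omega$ stays away from $0$, the limit is $0$, and $1=\lim|\int Y_\Omega\dd\nu|\le\sqrt\lambda$. In both cases the limit is $(1-\lambda)^+$. Hence $U(z)/\log|z-\gamma_0|\to(1-\lambda)^+$, and by Jensen's formula this is the mass at $\gamma_0$.

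(c) Let $c(r)$ be the minimum over $|e|=1$ of $\cL_\mu$ applied to the right side of (\ref{concave}). It is nonincreasing in $r$, and it is positive because $\mu$ is not concentrated on a line. Let $p=z+\eta\jj$, $\nabla U(p)=w+v\jj$ and $r=|G_\mu(p)|$. Use this value of $r$ in (\ref{var}) at the point $p+h$, where $h\in\C$. Lemma \ref{K}(c) and (\ref{concave}) give
\[
U(p+h)\le U(p)+w\cdot h+\frac{|h|^2}{2c(r)} .
\]
So $0\le\Delta_zU(p)\le2/c(|G_\mu(p)|)$. Now let $\eta\downarrow0$.
\end{proof}

\begin{remark}\label{ex}
Here are two examples. Write $z=z_1+\ii z_2$, $w=w_1+\ii w_2$ and $r=|q|$.

(a) Let $\mu$ be centred Gaussian with covariance $\mathrm{diag}(a^2,b^2)$, where $a^2+b^2=1$ and $ab\ne0$. Then $\cL_\mu f_q=\frac12(r^2-1)-a^2w_1^2-b^2w_2^2$. Inside the ellipse with semiaxes $2a^2$ and $2b^2$, Lemma \ref{K}(c) applies with $r=1$ and gives $U(z)=z_1^2/(4a^2)+z_2^2/(4b^2)$. This accounts for mass one, so $\Lambda(\mu)$ is the uniform law on the ellipse.

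(b) Let $\mu$ have independent standard Cauchy coordinates. Then $\cL_\mu f_q=(r^2-w_1^2)^{1/2}+(r^2-w_2^2)^{1/2}-2$, and (\ref{var}) gives
\[
e^{U(z)+1}=\begin{cases}\sqrt{1+z_1^2}+\sqrt{1+z_2^2},&|z_1z_2|\le1,\\[2pt]
\sqrt{(1+|z_1|)^2+(1+|z_2|)^2},&|z_1z_2|>1.\end{cases}
\]
Thus $\Lambda(\mu)$ is carried by the region $|z_1z_2|\le1$.
\end{remark}

\section{Injectivity and the limit theorem}

We first show that $\mu$ can be recovered from $\Lambda(\mu)$.

\begin{theorem}\label{inj}
The map $\Lambda$ is injective on $\mathrm{ID}(\C)$.
\end{theorem}

\begin{proof}
We begin with one law $\mu$. Differentiating $\nabla K(\nabla U(p))=p$ shows that the Hessian $\nabla^2U$ is invertible, with inverse $\nabla^2K$. Lemma \ref{K}(b) then becomes
\begin{equation}\label{pde}
\tr\big[(\nabla^2U)^{-1}\big]=\frac\eta{\partial_\eta U}\qquad\text{on }\V_+ .
\end{equation}
By Theorem \ref{desc}(a), $RG_\mu(Rp)\to p^{-1}$ as $R\to\infty$. These functions obey the derivative bounds of Section 2, so $R^2\nabla^2U(R\jj)\to\mathrm{diag}(1,1,-1)$. Since $\V_+$ is connected, $\nabla^2U$ has two positive eigenvalues and one negative eigenvalue at every point.

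Suppose now that $\Lambda(\mu_1)=\Lambda(\mu_2)$, and let $U_1,U_2$ be the corresponding functions. On $\C$ they differ by a harmonic function which is $o(\log|z|)$, hence by a constant $c$. Put $W=U_1-U_2-c$. This function is continuous on $\overline{\V}_+$ and zero on $\C$, except possibly at two points of $\C$.

By Theorem \ref{desc}(b), $|\nabla W(p)|=o(1/|p-z|)$ at an exceptional point $z$, since the two measures have the same mass there. By Theorem \ref{desc}(a), $|\nabla W(p)|=o(1/|p|)$ at infinity. Join $p$ to $\C$ by an arc of a circle centred at $z$, respectively at $0$. Integrating along the arc, we see that $W$ tends to zero at every point of $\C$ and at infinity.

Assume that $W\not\equiv0$. After exchanging the two laws if necessary, $W$ attains a positive maximum in $\V_+$. At a maximum point $p_0$ we have $\nabla^2U_1\le\nabla^2U_2$. So each ordered eigenvalue of
\[
H_\theta=\theta\nabla^2U_1+(1-\theta)\nabla^2U_2,\qquad0\le\theta\le1,
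\]
lies between the corresponding eigenvalues of the two Hessians, and these have the same sign. Thus all the $H_\theta$ are invertible at $p_0$, and therefore in a neighbourhood of $p_0$. There the matrix $B=\int_0^1H_\theta^{-2}\dd\theta$ is continuous and positive definite. Subtracting the two equations (\ref{pde}), we obtain
\[
\tr(B\,\nabla^2W)-\frac{\eta}{\partial_\eta U_1\,\partial_\eta U_2}\,\partial_\eta W=0 .
\]
By Hopf's strong maximum principle, $W$ is constant near $p_0$. The set of maximum points is then open and closed in $\V_+$, which contradicts the boundary behaviour. Hence $W\equiv0$.

It follows that $\nabla K_1=\nabla K_2$ on the open set $\nabla U_1(\V_+)$. By analyticity, $(\cL_{\mu_1}-\cL_{\mu_2})f_q$ is constant on $\V_+$. Write $q/|q|^2=\xi+y\jj$. Up to a term that does not depend on $\zeta$,
\[
f_q(\zeta)=\frac12\log\frac{|\xi-\zeta|^2+y^2}{1+|\zeta|^2}.
\]
Applying $(y^{-1}\partial_y)^2$, we find that the two generators agree on all translates of the kernels $P_y(\zeta)=\pi^{-1}y^2(|\zeta|^2+y^2)^{-2}$. So they agree on $P_y*g$ for $g\in C_c^\infty(\C)$. As $y\to0$ we have $P_y*g\to g$ in $\cD$. The generators thus agree on $C_c^\infty(\C)$, and the two triplets coincide.
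\end{proof}

The next result allows unbounded summands and loss of mass.

\begin{proposition}\label{vague}
Consider a centred infinitesimal array of laws with finite logarithmic moments, such that $\cL_n\to\cL$ and $\kappa<1$. Let $S_n=\gamma_n+\sum_ia_{ni}$, where the $a_{ni}$ are $*$-free normal operators with these laws. Then $\beta_{S_n}\to\Lambda(\cL)$ vaguely.
\end{proposition}

\begin{proof}
Choose positive $\eta_n\to0$ so that $U_{S_n}(\cdot+\eta_n\jj)-U_{S_n}\to0$ in $L^1_{\mathrm{loc}}(\C)$. It suffices to prove that $\Delta V_n\to\Delta(U|_\C)$, where
\[
V_n(z)=U_{S_n}(z+\eta_n\jj)-U_{S_n}(\jj).
\]
Truncate the $n$th row at a very high level. The row stays centred and $\cL_n$ changes by at most $1/n$ in norm. By (\ref{rank}), $G_n$ changes by at most $1/n$ at heights above $\eta_n$. We may therefore assume that the summands are bounded.

By Proposition \ref{inside} and monotonicity in $\eta$, the subharmonic functions $V_n$ are locally bounded above, and every subsequential limit satisfies $V\le U-U(\jj)$. If $\cL$ is not degenerate, Propositions \ref{inside} and \ref{bound} show that $V_n\to U-U(\jj)$ locally uniformly on $\C\setminus E$. By the compactness theorem the convergence holds in $L^1_{\mathrm{loc}}(\C)$, as required.

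Let $\cL$ be degenerate. Then $\sum_it_i\to0$ and $\gamma_n\to\gamma_0$, and after a translation we may take $\gamma_n=0$. For any subsequential limit $V$, the function $V-\log|z|$ is subharmonic and bounded above on $\C\setminus\{0\}$. It is therefore constant, and $\Delta V=2\pi\delta_0$. To exclude the limit $-\infty$, we show that
\begin{equation}\label{goal}
\sup_{1\le x\le3}V_n(x)\ge-C\qquad\text{for large }n.
\end{equation}

Put
\[
\ell_i(\omega)=\frac12\int\log\frac{|\omega-\zeta|^2}{1+|\zeta|^2}\dd\rho_i,\qquad
N(p)=\log|\Omega|+\sum_i\big(\ell_i(\omega_i)-\log|\Omega|\big).
\]
(For determinant formulas of this type see \cite{BZ}.) The gradients of $\ell_i$ at $\omega_i$ and of $\log|\cdot|$ at $\Omega$ all equal $\overline{G_n(p)}$. Hence (\ref{sub}) gives $\nabla N=\overline{G_n}$, and $V_n(x)=N(x+\eta_n\jj)-N(\jj)$. At $p=\jj$ we have $\Omega\to\jj$ and $\omega_i\to\jj$ uniformly, and $c_i=O(t_i)$ by (\ref{ci}) and (\ref{cen}). Each term of the sum is then $O(t_i)$, so $N(\jj)\to0$.

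Now let $p=x+\eta_n\jj$ with $1\le x\le3$. The following estimates are uniform in $x$. For large $n$, the law $\rho_m$ gives mass at least $1/2$ to the unit disc. By (\ref{s}) and (\ref{rest}),
\[
|\Omega|^2\,{\sum}'s_i\le4(1+|\omega_m|)^2 .
\]
By (\ref{sub}) and (\ref{c2}), it follows that $|\omega_m-p|\le\sum'|c_i|=o(1)(1+|\omega_m|)$. Thus
\[
\omega_m=p+o(1),\qquad{\sum}'|c_i|\to0,\qquad(1+|\Omega|^2)\,{\sum}'s_i\le C .
\]
Using $\log u\le u-1$ and $|1+Z_i|\,|\zeta-c_i|=|\Omega|\,|Z_i|$, we have for every $i$
\begin{align}
2\big(\log|\Omega|-\ell_i(\omega_i)\big)&=\int\log\big(|1+Z_i|^2(1+|\zeta|^2)\big)\dd\rho_i\nonumber\\
&\le s_i+2|\Omega|^2s_i+2|c_i|^2(1+s_i).\label{each}
\end{align}
Summing over $i\ne m$ gives $N(p)\ge\ell_m(\omega_m)-C$.

Suppose that $s_m\le1$ for some $x$. Then (\ref{c2}) also applies to $m$, so $c_m=o(1)$ and $\Omega=p+o(1)$. Now (\ref{each}) with $i=m$ gives (\ref{goal}).

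Otherwise $s_m>1$ on the whole segment. By (\ref{rest}) and continuity, the index $m$ does not depend on $x$. So $\re\omega_m$ takes every value in $[3/2,5/2]$. For $|\omega|\le4$,
\[
\ell_m(\omega)\ge-C+\int\log\big(1\wedge|\re\omega-\re\zeta|\big)\dd\rho_m .
\]
The average of the last integral over $\re\omega\in[3/2,5/2]$ is at least $-2$. This proves (\ref{goal}) in the second case too.
\end{proof}

We can now prove the Bercovici--Pata theorem in the plane.

\begin{theorem}\label{main}
Let $(\rho_{ni})_{i\le k_n}$ be an infinitesimal array of laws on $\C$ with $\int\log^+|\zeta|\dd\rho_{ni}<\infty$, and let $\gamma_n\in\C$. For each $n$, let $a_{n1},\dots,a_{nk_n}$ be $*$-free normal operators with these laws. The following are equivalent.

a) The laws $\mu_n=\delta_{\gamma_n}*\rho_{n1}*\dots*\rho_{nk_n}$ converge weakly to a probability measure $\mu$.

b) The Brown measures of $S_n=\gamma_n+a_{n1}+\dots+a_{nk_n}$ converge weakly to a probability measure $\beta$.

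In this case $\mu\in\mathrm{ID}(\C)$ and $\beta=\Lambda(\mu)$.
\end{theorem}

\begin{proof}
Assume (a). Centre the laws, absorbing the shifts in $\gamma_n$. Then (\ref{classical}), Proposition \ref{vague} and Theorem \ref{desc}(a) give (b) with $\beta=\Lambda(\mu)$.

Assume (b). We show that every subsequence of $(\mu_n)$ has a further subsequence that converges weakly. By the first part, its limit $\mu$ satisfies $\Lambda(\mu)=\beta$. By Theorem \ref{inj} all these limits coincide, and (a) follows.

The function
\[
T_n(b)=\sum_i\min_{c\in\C}\int\phi\Big(\frac{\zeta-c}b\Big)\dd\rho_{ni}
\]
is continuous and decreases to $0$ as $b\to\infty$. Let $b_n$ be the least $b\ge1$ with $T_n(b)\le1/2$, and let $e_{ni}$ be minimizers for $b=b_n$. The laws of $(a_{ni}-e_{ni})/b_n$ form a centred infinitesimal array. Denote the row sums by $\tilde S_n$, so that $S_n=b_n\tilde S_n+e_n$ for some $e_n\in\C$.

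By (\ref{cen}) the generators of the new array are bounded. Along a subsequence they converge to a generator $\cL$ with
\[
\kappa\le\cL\phi=\lim T_n(b_n)\le1/2 .
\]
By Proposition \ref{vague}, $\beta_{\tilde S_n}$ converges vaguely to $\Lambda(\cL)$, which has mass $1-\kappa>0$.

On the other hand, $\beta_{\tilde S_n}$ is the image of $\beta_{S_n}$ under $z\mapsto(z-e_n)/b_n$. The measures $\beta_{S_n}$ are tight and $b_n\ge1$. Hence $e_n/b_n$ is bounded, for otherwise the vague limit would be zero. It follows that the $\beta_{\tilde S_n}$ are tight, and so $\kappa=0$.

If $b_n$ were unbounded, $\Lambda(\cL)$ would be a point mass, and $\cL$ would be degenerate by Theorem \ref{desc}(b). But $T_n(b_n)=1/2$ whenever $b_n>1$, so we would also have $\cL\phi=1/2$. Thus $b_n$ and $e_n$ are bounded. By (\ref{classical}) the convolutions of the new array converge weakly. Therefore $\mu_n$ converges along any further subsequence on which $b_n$ and $e_n$ converge.
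\end{proof}

\begin{corollary}\label{homeo}
The map $\Lambda$ is a homeomorphism of $\mathrm{ID}(\C)$ onto a weakly closed set of probability measures on $\C$. It commutes with complex affine maps, and on laws carried by $\mathbb{R}$ it is the Bercovici--Pata bijection.
\end{corollary}

\begin{proof}
Let $\mu_n\in\mathrm{ID}(\C)$. Using Theorem \ref{main} for each $\mu_n$, choose an infinitesimal array whose $n$th convolution and $n$th Brown measure are within $1/n$ of $\mu_n$ and of $\Lambda(\mu_n)$, respectively. Applied to this array, the theorem shows that $\mu_n$ converges if and only if $\Lambda(\mu_n)$ does, with corresponding limits. This and Theorem \ref{inj} give the first assertion. Both sides of Theorem \ref{main} commute with affine maps. Finally, the Brown measure of a sum of free self-adjoint operators is the free convolution of their laws, so the last assertion follows from the limit theorem of \cite{BP}.
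\end{proof}

\section{Covariation ensembles}

Let $\mu\in\mathrm{ID}(\C)$, and write $\int e^{\ii\,\theta\cdot\zeta}\dd\mu=e^{\psi(\theta)}$ with $\psi$ the L\'evy exponent. Let $u$ be uniform on the unit sphere of $\C^d$. The \emph{covariation ensemble} of $\mu$ consists of the matrices $M_d=M_d(1)$, where $M_d(t)$ is the $d\times d$ complex matrix L\'evy process with
\[
\E\,e^{\ii\re\tr(\Theta^*M_d(t))}=\exp\big(td\,\E\,\psi(u^*\Theta u)\big).
\]
For $\mu$ on $\mathbb{R}$ this is the ensemble of \cite{BG} and \cite{CD}. If $\cL_\mu$ is finite, $M_d(t)$ is the covariation (\ref{cov}), where $N$ has rate $d\lambda$ and the $\zeta_i$ have law $\nu/\lambda$. As in \cite{DPR}, one may take
\[
X(t)=\gamma_0B(t)+\sum_{i\le N(t)}\zeta_iu_i,\qquad X'(t)=B(t)+\sum_{i\le N(t)}u_i,
\]
with $B$ a Brownian motion in $\C^d$ such that $[B,B^*](t)=t\,\mathrm{I}_d$.

The law of $M_d$ depends continuously on $\mu$, and convolution of laws corresponds to addition of independent ensembles. All almost sure statements below come from summable bounds, so the joint law of $(M_d)_{d\ge1}$ is arbitrary. We enlarge the probability space when we decompose $M_d$.

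\begin{proposition}\label{Gd}
Almost surely, $G_{M_d}\to G_\mu$ locally uniformly on $\V_+$.
\end{proposition}

\begin{proof}
Suppose first that $\cL_\mu$ is finite and that $\nu$ is carried by $\{|\zeta|\le R\}$. Fix $p$. The constants below depend only on $\eta$, on $R$ and on a bound for the variance of $\mu$.

We use Wu's inequality \cite[Proposition 3.1]{Wu}. Let $F$ be a functional of a Poisson process. If the change in $F$ caused by adding a point is bounded by $b$, and has norm at most $a$ in $L^2$ of the intensity, then
\[
\mathbb{P}(F-\E F>x)\le\exp\Big(-\frac x{2b}\log\Big(1+\frac{bx}{a^2}\Big)\Big).
\]
By (\ref{rank}), adding a jump $\zeta uu^*$ changes $G_{M_d}(p)$ by at most $|\zeta|/(d\eta^2)$. As $G_{M_d}(p)$ is bounded, we obtain, with $g=\E G_{M_d}(p)$,
\begin{equation}\label{conc}
\mathbb{P}(|G_{M_d}(p)-g|>x)\le Ce^{-cx^2d}.
\end{equation}

Let $u$ be independent of $M_d$, and consider the $2\times2$ matrix
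\[
g_u=(1\otimes u^*)\big(p-\mathrm{diag}(M_d,M_d^*)\big)^{-1}(1\otimes u).
\]
For any matrix $Q$ we have
\begin{equation}\label{uu}
\E\,u^*Qu=\frac{\tr Q}d,\qquad\E|u^*Qu|^2=\frac{\tr(Q^*Q)+|\tr Q|^2}{d(d+1)}.
\end{equation}
Together with (\ref{conc}), this gives $\E g_u=g$ and $\E\|g_u-g\|\le Cd^{-1/2}$.

Define $g_u^+$ like $g_u$, with $M_d+\zeta uu^*$ in place of $M_d$, and put $g^+=(g^{-1}-\zeta)^{-1}$. Both have norm at most $1/\eta$. The resolvent identity gives $g_u^+=g_u+g_u\zeta g_u^+$, and hence
\[
g_u^+-g^+=(1+g_u^+\zeta)(g_u-g)(1+\zeta g^+).
\]
Therefore $\|\E g_u^+-g^+\|\le C|\zeta|d^{-1/2}$. Take the expected partial trace of the equation defining the resolvent. Mecke's formula gives $pg=1+\gamma_0g+\int\zeta\,\E g_u^+\dd\nu$. Consequently
\begin{equation}\label{approx}
|pg-1-\cL_\mu Y_{g^{-1}}|\le Cd^{-1/2}.
\end{equation}

Any $\mu$ with bounded jumps is a limit of laws with finite generators, uniformly bounded jumps and bounded variances. So (\ref{conc}) and (\ref{approx}) hold for such $\mu$ too. Moreover $\E\,\tau|z-M_d|^2=\int|z-\zeta|^2\dd\mu$, so by Jensen's inequality the height of $\bar g$ stays away from $0$. Every subsequential limit of $\E G_{M_d}$ is thus a smooth solution of (\ref{eq}), and it equals $G_\mu$ by Lemma \ref{K}(d). The assertion follows from (\ref{conc}) and equicontinuity.

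For general $\mu$, remove the jumps larger than $R$, obtaining a law $\mu_R$. This changes $M_d$ by a matrix whose rank is at most a Poisson variable of mean $d\nu(|\zeta|>R)$. By Remark \ref{diag}, $G_{\mu_R}\to G_\mu$ as $R\to\infty$. We conclude by (\ref{rank}).
\end{proof}

To pass to the eigenvalues we let a small fraction of the jumps regularize the determinant, as Gaussian noise does in \cite{Sn}. No estimate of the least singular value is needed.

\begin{lemma}\label{det}
There is an absolute constant $c>0$ with the following property. Let $B$ be a $d\times d$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_d$, let $2\le m\le d$, and let $\zeta_1,\dots,\zeta_m\in\C$. If $u_1,\dots,u_m$ are independent uniform unit vectors, then with probability at least $1-e^{-m}$,
\[
\Big|\det\Big(B+\sum_{i\le m}\zeta_iu_iu_i^*\Big)\Big|\ge\Big(\frac{cm}d\Big)^m\prod_{i\le m}|\zeta_i|\prod_{i\le d-m}\sigma_i .
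\]
\end{lemma}

\begin{proof}
We may assume that the right side is not zero. Call the determinant $P$. The determinant is affine in each rank one direction, and $\tr(u_iu_i^*)=1$. So $P=T(u_1u_1^*,\dots,u_mu_m^*)$ for the multilinear form
\[
T(Q_1,\dots,Q_m)=\sum_{J\subset\{1,\dots,m\}}(D^{|J|}\det)(B)\big[\zeta_iQ_i:i\in J\big]\prod_{i\notin J}\tr Q_i .
\]
Let $E_{ab}$ be the matrix units. Applying (\ref{uu}) in each variable gives
\[
\E|P|^2\ge(d(d+1))^{-m}\sum_{a,b\in\{1,\dots,d\}^m}|T(E_{a_1b_1},\dots,E_{a_mb_m})|^2 .
\]
Keep only the terms in which the $a_i$ are distinct, the $b_i$ are distinct, and $a_i\ne b_i$ for all $i$. For these, $T$ equals $\pm\prod\zeta_i$ times the minor of $B$ obtained by deleting the rows $a_i$ and the columns $b_i$. There are at least $m!/3$ derangements of $m$ objects, so each minor occurs at least $(m!)^2/3$ times. By the Cauchy--Binet formula,
\begin{equation}\label{second}
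\E|P|^2\ge\frac{(m!)^2}{3(2d^2)^m}\prod_{i\le m}|\zeta_i|^2\prod_{i\le d-m}\sigma_i^2 .
\end{equation}

By the Carbery--Wright inequality \cite[Theorem 8]{CW}, a nonzero polynomial $F\ge0$ of degree four in a Gaussian vector satisfies $\mathbb{P}(F\le\varepsilon\E F)\le C\varepsilon^{1/4}$, with $C$ independent of the dimension. Hence
\[
\E F^{-1/8}\le C_0(\E F)^{-1/8}.
\]
If $F$ is homogeneous, the same bound holds on the sphere, by polar decomposition and Jensen's inequality for the radius. As a function of $u_i$, the conditional expectation $\E(|P|^2\mid u_1,\dots,u_i)$ is a nonnegative homogeneous polynomial of degree four. Applying the bound for $i=m,\dots,1$, we get $\E|P|^{-1/4}\le C_0^m(\E|P|^2)^{-1/8}$. By Markov's inequality, $|P|\ge(eC_0)^{-4m}(\E|P|^2)^{1/2}$ with probability at least $1-e^{-m}$. Now use (\ref{second}).
\end{proof}

\begin{theorem}\label{matrix}
For every $\mu\in\mathrm{ID}(\C)$, the empirical eigenvalue law of $M_d$ converges weakly to $\Lambda(\mu)$, almost surely.
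\end{theorem}

\begin{proof}
If $\nu=0$, then up to an affine map $M_d=aH+\ii bH'+\xi_d\mathrm{I}_d$. Here $H$ and $H'$ are independent GUE matrices with entries of variance $1/(d+1)$, and $\xi_d$ is a centred Gaussian variable of variance $O(1/d)$; see \cite[Section 3]{DPR}. In view of Remark \ref{ex}(a) and Corollary \ref{homeo}, the assertion is then the elliptic law \cite{PH}, or Wigner's theorem, or trivial.

Let $\nu\ne0$, and put $V_d=U_{M_d}-U_{M_d}(\jj)+U(\jj)$. By Proposition \ref{Gd}, almost surely $V_d\to U$ locally uniformly on $\V_+$. We claim that for each $z\in\C\setminus E$, almost surely,
\begin{equation}\label{lower}
\liminf_{d\to\infty}V_d(z)\ge U(z).
\end{equation}
This suffices. Indeed, the subharmonic functions $V_d|_\C$ are locally bounded above, and by monotonicity in $\eta$ every subsequential limit satisfies $V\le U$. By (\ref{lower}), the limit $-\infty$ is excluded and $V\ge U$ on a countable dense set. As $V$ is upper semicontinuous and $U$ is continuous off $E$, we get $V=U$. Taking Laplacians proves the theorem.

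To prove (\ref{lower}), choose $R\geq 1$ such that $\nu$ charges the annulus $\{1/R\le|\zeta|\le R\}$, and let $\pi_0$ be the normalized restriction of $\nu$ to it. For small $\varepsilon>0$, the law $\mu$ is the convolution of a law $\mu_\varepsilon\in\mathrm{ID}(\C)$ and the compound Poisson law with L\'evy measure $\varepsilon\pi_0$. Accordingly
\[
M_d=M_d'+\sum_{i\le m}\zeta_iu_iu_i^*,
\]
where $M_d'$ is the ensemble of $\mu_\varepsilon$, the number $m$ is Poisson with mean $\varepsilon d$, and the $\zeta_i$ have law $\pi_0$, all independently. Almost surely $m/d\to\varepsilon$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $z-M_d'$. By Proposition \ref{Gd} and Theorem \ref{desc}(a), their empirical law converges almost surely to the probability measure $\vartheta_\varepsilon$ determined by
\[
\int\frac{\eta}{\sigma^2+\eta^2}\,\vartheta_\varepsilon(\mathrm{d}\sigma)=\partial_\eta U_{\mu_\varepsilon}(z+\eta\jj).
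\]
Since $\mu_\varepsilon\to\mu$, Remark \ref{diag} shows that the $\vartheta_\varepsilon$ converge weakly as $\varepsilon\to0$. It also shows that the right side is at most a constant $C_z$ for $0<\eta\le1$ and all small $\varepsilon$. Integrating in $\eta$, we get
\begin{equation}\label{wegner}
\frac12\int\log\Big(1+\frac{\eta^2}{\sigma^2}\Big)\vartheta_\varepsilon(\mathrm{d}\sigma)\le C_z\eta,\qquad0<\eta\le1 .
\end{equation}
In particular $\vartheta_\varepsilon(\{0\})=0$, so $\liminf_d\sigma_{d-m}>0$. Also $\limsup_d\sigma_{d-m}\le C$ for all small $\varepsilon$, because the medians of the $\vartheta_\varepsilon$ are bounded.

Apply Lemma \ref{det} conditionally on $M_d'$, $m$ and the $\zeta_i$. Almost surely, for large $d$,
\[
U_{M_d}(z)\ge\frac1d\sum_{i\le d-m}\log\sigma_i+\frac md\log\frac{cm}{Rd}.
\]
Mirsky's inequality for singular values in the trace norm gives
\[
U_{M_d}(z+\eta\jj)\le\frac1{2d}\sum_{i\le d}\log(\sigma_i^2+\eta^2)+\frac{Rm}{2\eta d}.
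\]
Subtract the two bounds. The terms with $i\le d-m$ stay away from $\sigma=0$, so in the limit they are controlled by (\ref{wegner}). The other terms contribute at most $C\varepsilon$. Hence
\[
\limsup_{d\to\infty}\big(V_d(z+\eta\jj)-V_d(z)\big)\le C_z\eta+C\varepsilon+\frac{R\varepsilon}{2\eta}+\varepsilon\log\frac R{c\varepsilon}.
\]
Letting $\varepsilon\to0$ and then $\eta\to0$ along sequences proves (\ref{lower}).
\end{proof}

\section{Final remarks}

\begin{enumerate}
\item By Theorem \ref{inj}, the rule $\Lambda(\mu)\boxplus\Lambda(\mu')=\Lambda(\mu*\mu')$ defines an associative operation on the range of $\Lambda$, which on the line is free convolution. By Theorem \ref{matrix}, it computes the limiting eigenvalue law of a sum of two independent covariation ensembles from the limiting eigenvalue laws of the summands. It would be of interest to have an intrinsic description of the range.

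\item Let $a_1,a_2,\dots$ be $*$-free normal operators with a common law $\rho$ having a finite logarithmic moment, and let $b_n\to\infty$. By Theorem \ref{main}, the Brown measures of $(a_1+\dots+a_n-e_n)/b_n$ converge exactly when the classical sums with the same normalization do. So, for such $\rho$, the domain of attraction of a planar stable law $\mu$ coincides with that of $\Lambda(\mu)$.

\item In Theorem \ref{main} one cannot drop normality and use the Brown measures of the summands as the $\rho_{ni}$. Take $n$ free circular elements of variance $1/n$. The Brown measure of their sum is uniform on the unit disc. The classical convolutions of their Brown measures converge to a Gaussian law $\mu$, but by Remark \ref{ex}(a) the measure $\Lambda(\mu)$ is uniform on the disc of radius $2^{-1/2}$.
\end{enumerate}

\end{document}
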